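\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cS}{\mathcal{S}}

\title{Online Decision Making with Hidden Test Costs:\\ A Sensitivity-Weighted Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many decisions are reached through a sequence of tests whose costs depend on the very state that the tests are meant to uncover. Rahbar, {\AA}kerblom and Haghir Chehreghani formulated this problem and analyzed it under the assumption of an exact oracle. We show that their two efficient oracles have unbounded approximation ratios, and we give a greedy rule with a provable guarantee. It identifies the correct one of $m$ decisions at $O(m\log^2 2R)$ times the cost of the best adaptive policy, where $R$ bounds how much the cost of a single test varies. The ratio does not depend on the number of tests, the noise or the prior. More generally, for every submodular stopping goal, hidden costs add to the ratio only the \emph{rank} of the cost matrix, up to logarithmic factors. For arbitrary stopping rules, we reduce the problem to independent tests with known costs, with a loss nearly linear in the rank, and we prove that every black-box reduction needs such a loss. Combined with our rule, Thompson Sampling runs in polynomial time and has polylogarithmic approximate regret.
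\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{online decision making} (ODM), an agent receives a stream of cases and performs tests on each case until it knows enough to decide. Most of the theory assumes that the agent knows what a test will cost before performing it. \citet{rahbar} dropped this assumption and let the cost depend on both the outcome of the test and the correct decision. Since the correct decision is unknown during testing, we call such costs \emph{hidden}.

Consider an imaging procedure that is harmless for most patients but dangerous for those with a rare condition. A cheap screening test for that condition removes almost no uncertainty about the diagnosis, because it is nearly always negative. It is still the right first test, since it makes the imaging safe. A test can thus be valuable for its effect on the \emph{prices} of other tests.

A second example is regret minimization. The regret of an action is a cost that depends on the unknown environment. Finding the Bayes-optimal policy for a bandit problem is therefore also a testing problem with hidden costs.

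\citet{rahbar} bound the regret of Thompson Sampling given an exact oracle for an NP-hard problem. In their experiments they use two greedy oracles, W-IG and W-EC$^2$, which divide a standard gain by the expected cost. They give no approximation guarantee for either. We study what an efficient algorithm can guarantee. Our main idea is to weight the information about each state by the largest share of any test's price that the state is responsible for. Our contributions are as follows.
\begin{enumerate}
\item We give a greedy rule whose approximation ratio is nearly linear in the rank of the cost matrix, for every submodular goal and arbitrary noise (Theorem~\ref{thm:greedy}). For the model of \citet{rahbar} the ratio is $O(m\log^2 2R)$. It stays nearly linear in $m$ for linear decision regions, with no enumeration of hypotheses (Corollary~\ref{cor:regions}).
\item For arbitrary stopping rules, we reduce the problem to the case of independent tests with known costs (Theorem~\ref{thm:blackbox}). We prove unconditionally that the loss of this reduction is optimal up to logarithmic factors (Theorem~\ref{thm:lower}).
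\item We remove the exact oracle from the online problem. With our rule, Thompson Sampling has approximate regret $O(\log^2T)$ in the horizon $T$, against the best adaptive policy (Theorem~\ref{thm:online}).
\item We show that W-IG and W-EC$^2$ can lose a factor $\Omega(R^{1/3})$ with three decisions and two tests. We also show that a ratio polylogarithmic in $m$ and $R$ is NP-hard to achieve (Propositions~\ref{prop:fail} and~\ref{prop:mmsa}).
\item We approximate the Bayes-optimal regret of every finite decision problem with a low-rank loss matrix, for any prior and any feedback (Corollary~\ref{cor:bayes}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Information acquisition with known costs.}
Logarithmic approximations are known for equivalence class determination \citep{golovin}, for submodular cover with independent tests \citep{im}, and for submodular cover over explicit scenarios \citep{grammel,navidi}. Noisy tests are treated by \citet{jia} and \citet{gan}. Our score has the same form as that of \citet{navidi}: an information term plus a relative coverage term, divided by a cost. The difference lies in the information term and in the comparison with an optimal policy whose prices change as it runs. \citet{chawla} study Pandora's box under correlations, and we borrow their use of an outside option with a growing price. Costs are known in all of these works.

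\paragraph{Outcome-dependent and state-dependent costs.}
\citet{saettler} give a logarithmic approximation of the worst-case cost for binary tests whose costs depend on their own outcomes. \citet{sabato} extends this to more outcomes, with a guarantee that is linear in a cost ratio. In both works the cost is determined by what the test shows. The closest work on hidden costs is that of \citet{szyfelbein}, who studies noiseless search in graphs with target-dependent costs. He gives a $2$-approximation on trees when costs increase away from the target, and rules out a constant factor for general costs under the Unique Games Conjecture. We know of no earlier nontrivial guarantee for general tests with hidden costs.

\paragraph{Bandit algorithms.}
Semi-bandit learning of probing policies over independent variables is studied by \citet{agarwal} and \citet{harada}. Like \citet{rahbar}, we analyze posterior sampling with the confidence sets of \citet{russo14}. Information-directed sampling \citep{russo18} also trades cost against information. Its standard guarantees are absolute regret bounds, whereas ours compare with the best policy for the given prior.

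\paragraph{Tools.}
The notion of sensitivity comes from coresets \citep{langberg}. Bases of maximum determinant are the barycentric spanners of \citet{awerbuch}. Lemma~\ref{lem:transfer} is a form of the known subadditivity of the Hellinger distance \citep{jayram,foster}, and we include a proof for completeness.

\section{Problem Formulation}
\label{sec:formulation}

A hidden state $h\in[N]$ is drawn from a known prior. There are $n$ tests with outcomes in a finite set. Given $h$, the outcomes $x_1,\dots,x_n$ are independent, and $x_i$ has a known law $P_{ih}$. Each test can be performed once. Test $i$ costs $\mu_{ih}^{(x_i)}>0$, and the agent observes only $x_i$. Let
\[
c_i(h)\triangleq\sum_x P_{ih}(x)\,\mu_{ih}^{(x)} .
\]
Given $h$, the choice to perform test $i$ is independent of $x_i$. The expected cost of a policy is therefore the expected sum of $c_i(h)$ over the tests it performs. In the model of \citet{rahbar}, $h$ is the correct decision $y\in[m]$, the law $P_{ij}$ is Bernoulli$(\theta_{ij})$, and $c_i(j)$ is the mean cost of their base arm $a_{ij}$.

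We put $c_0\equiv1$ and measure hidden costs by two parameters:
\[
d\triangleq\dim\operatorname{span}\{c_0,c_1,\dots,c_n\}\le N,\qquad
R\triangleq\max_{i,h,h'}\frac{c_i(h)}{c_i(h')} .
\]
We call $d$ the \emph{rank}. The ratio $R$ does not compare different tests, and known costs correspond to $d=R=1$. Costs in $[0,1]$ that may be zero can be handled by adding $\varepsilon/n$ to each. This gives $R\le1+n/\varepsilon$ and raises the optimum by at most $\varepsilon$.

A \emph{partial realization} $\psi$ is a set of tests together with their outcomes. A \emph{stopping rule} $\cS$ is a family of partial realizations that is closed under extension and contains all full realizations. We assume $\emptyset\notin\cS$. A policy is feasible if it stops only in $\cS$, and $\OPT$ is the least expected cost of a feasible policy.

A \emph{submodular goal} for $\cS$ is a nondecreasing function $f$ from partial realizations to $\{0,\dots,Q\}$ such that $\cS=\{\psi:f(\psi)=Q\}$ and
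\[
f(\psi\cup(i,x))-f(\psi)\ \ge\ f(\psi'\cup(i,x))-f(\psi')
\]
whenever $\psi\subseteq\psi'$ and $i$ is untested in $\psi'$. Section~\ref{sec:applications} gives such goals for the usual kinds of decision regions.

\section{Sensitivity-Weighted Methods for ODM}
\label{sec:method}

Fix a partial realization $\psi$ of positive probability, and let $q$ be the posterior of $h$. We define the \emph{price} of a test, its predictive law, and the \emph{sensitivity} of a state as
\[
w_i\triangleq\sum_h q(h)c_i(h),\qquad
\bar P_i\triangleq\sum_h q(h)P_{ih},\qquad
s(h)\triangleq\max_{0\le a\le n}\frac{c_a(h)}{w_a}.
\]
Here $w_0=1$, so $1\le s(h)\le R$. The product $q(h)s(h)\le1$ is the largest share of any price that is due to state $h$.

Let $D(P,P')\triangleq\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$ be the squared Hellinger distance, and write $D_{ih}\triangleq D(P_{ih},\bar P_i)$. The \emph{information gain} and the \emph{coverage gain} of an untested $i$ are
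\begin{equation}
g_i\triangleq\sum_h q(h)s(h)D_{ih},\qquad
v_i\triangleq\frac{\E_{x\sim\bar P_i}[f(\psi\cup(i,x))]-f(\psi)}{Q-f(\psi)} .
\end{equation}
A rare state that makes some test expensive thus receives a large weight in $g_i$.

\paragraph{Submodular goals.}
Algorithm~\ref{alg:greedy} maximizes the total gain per unit of price. With binary tests, each step takes $O(nN)$ arithmetic operations and square roots, and $O(n)$ evaluations of $f$.

\begin{algorithm}[H]
\caption{Sensitivity-weighted greedy oracle}
\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $\psi\gets\emptyset$
\WHILE{$f(\psi)<Q$}
\STATE Compute $w_i$, $g_i$ and $v_i$ at $\psi$.
\STATE Perform the first untested $i$ that maximizes $(g_i+v_i)/w_i$, and add $(i,x_i)$ to $\psi$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\paragraph{Arbitrary stopping rules.}
A \emph{continuation} of $\psi$ is a deterministic policy that starts from $\psi$ and either reaches $\cS$ or \emph{abandons}. Its price is the sum of $w_i$ over its new tests, with all $w_i$ frozen at their values at $\psi$. An \emph{$\alpha$-oracle} solves the classical problem with independent tests and known costs. It receives $\psi$, a product law for the untested outcomes, prices and a penalty $b$. It returns a continuation that minimizes
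\[
\E[\text{price}]+b\,\PP(\text{abandon})
\]
within a factor $\alpha\ge1$. We call $\psi$ \emph{$b$-stable} if $g_i\le w_i/b$ for every untested $i$. Algorithm~\ref{alg:blackbox} buys cheap information until the state is stable and then follows the oracle.

\begin{algorithm}[H]
\caption{Reduction to independent tests with known costs (halts as soon as $\psi\in\cS$)}
\label{alg:blackbox}
\begin{algorithmic}[1]
\STATE Let $\psi\gets\emptyset$, and let $b_0$ be the largest power of two with $b_0\le\min_{i\ge1,h}c_i(h)$.
\FOR{$b=b_0,2b_0,4b_0,\dots$}
\STATE If $b\ge\sum_{i\ge1}\max_h c_i(h)$, perform all remaining tests.
\STATE While $\psi$ is not $b$-stable, perform a test with $g_i>w_i/b$.
\STATE Call the oracle on $\psi$, $(\bar P_i)$, $(w_i)$ and $b$.
\STATE Follow its continuation until it abandons or its price is about to exceed $b$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
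\label{sec:theory}

Throughout this section, let
\begin{equation}
\label{eq:G}
\Lambda\triangleq\max\{2,\ln(NR)\},\qquad
G\triangleq\min\bigl\{\,4N\ln(1+\sqrt R),\ \ e\,d\,\Lambda\ln(eR)\,\bigr\}.
\end{equation}
Fix a deterministic optimal policy $\pi^*$. Let $C^*$ be the sum of $c_i(h)$ over the tests that it performs. This is a function of $(h,x_1,\dots,x_n)$, and $\E C^*=\OPT$. For $b>0$, put
\[
A_b(\psi)\triangleq\E[\min\{C^*,Rb\}\mid\psi].
\]
We will often use the following identities. If $q(h)>0$, $x\sim\bar P_i$ and $L=P_{ih}(x)/\bar P_i(x)$, then for every $z\ge0$,
\begin{equation}
\label{eq:basic}
\E L=1,\qquad \E\sqrt L=1-\tfrac12D_{ih},\qquad \E(1-z\sqrt L)^2=(1-z)^2+zD_{ih}.
\end{equation}

\subsection{Approximation Ratio of the Greedy Oracle}

\begin{theorem}
\label{thm:greedy}
The expected cost of Algorithm~\ref{alg:greedy} is at most $\rho\cdot\OPT$, where
\[
\rho=48\,(G+1+\ln Q)\,(9+\log_2R).
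\]
\end{theorem}

For $R=1$ this is $O(\log N+\log 2Q)$, the order known for noiseless scenarios with known costs \citep{grammel,navidi}.

\begin{proof}
The proof has two parts. First, the total information that any policy can collect is bounded, even though the weights $s(h)$ change after every test (the proof is in Appendix~\ref{app:potential}).

\begin{lemma}
\label{lem:potential}
Start any policy at any $\psi$ of positive probability. The expected sum of the gains $g_i$ of its tests, each evaluated when the test is selected, is at most $G$. Moreover, $\sum_hq(h)s(h)\le G$ for every posterior $q$.
\end{lemma}

Second, when no information is cheap, even the optimal policy cannot cheaply lower the prices. Let $\bar\PP$ and $\bar\E$ refer to the law under which the tests outside $\psi$ are independent with laws $\bar P_i$.

\begin{lemma}
\label{lem:stable}
If $\psi$ is $b$-stable, then it has a continuation $\sigma$ with
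\[
\bar\E[\textnormal{price}]\le4A_b(\psi),\qquad \bar\PP(\textnormal{abandon})\le20A_b(\psi)/b .
\]
\end{lemma}

\begin{proof}
Write $A=A_b(\psi)$, and freeze $q,w,s,g$ and $\bar P$ at $\psi$. Sums over $h$ run over the support of $q$.

Let $\sigma_0$ simulate $\pi^*$ from its root, reading outcomes from $\psi$ where possible. It abandons instead of performing a test that would raise the sum of $\min_hc_i(h)$ over its new tests above $b$. If it does not abandon, it reaches $\cS$, since $\cS$ is closed under extension. The sum of $c_i(h)$ over its new tests is at most $\min\{C^*,Rb\}$. It abandons only if $C^*>b$, which has true probability at most $A/b$ given $\psi$.

For a node $\omega$ of the tree of $\sigma_0$ with $\bar\PP(\omega)>0$, let $Z_\omega(h)$ be the product of $P_{ih}(x_i)/\bar P_i(x_i)$ over the new tests leading to $\omega$. Then $\PP(h,\omega\mid\psi)=q(h)Z_\omega(h)\bar\PP(\omega)$. Define
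\[
Y_\omega\triangleq\sum_hq(h)s(h)\bigl(1-\sqrt{Z_\omega(h)}\bigr)_+^2 .
\]
Let $\sigma$ follow $\sigma_0$, but also abandon as soon as $Y_\omega>1/4$.

Suppose that $Y_\omega\le1/4$, and let $0\le a\le n$. The probability vector $\nu(h)=q(h)c_a(h)/w_a$ satisfies $\nu(h)\le q(h)s(h)$. By the Cauchy--Schwarz inequality,
\[
\sum_h\nu(h)\sqrt{Z_\omega(h)}\ \ge\ 1-\sum_h\nu(h)\bigl(1-\sqrt{Z_\omega(h)}\bigr)_+\ \ge\ 1-\sqrt{Y_\omega}\ \ge\ \tfrac12 .
\]
Hence $\sum_h\nu(h)Z_\omega(h)\ge1/4$, which is the same as
\begin{equation}
\label{eq:compare}
\bar\PP(\omega)\,w_a\ \le\ 4\sum_h\PP(h,\omega\mid\psi)\,c_a(h).
\end{equation}
Sum Eq.~\ref{eq:compare} over the nodes where $\sigma$ performs a test, taking $a$ to be that test. This gives $\bar\E[\text{price}]\le4A$. Next, sum it with $a=0$ over the leaves where $\sigma$ abandons with $Y_\omega\le1/4$. At these leaves $\sigma_0$ abandons too, so their total $\bar\PP$-probability is at most $4A/b$.

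It remains to treat the leaves with $Y_\omega>1/4$. In the notation of Eq.~\ref{eq:basic},
\[
\E(1-z\sqrt L)_+^2\le(1-z)_+^2+D_{ih}\qquad\text{for all }z\ge0 .
\]
For $z\le1$ this follows by dropping the positive part. For $z>1$ the left side is at most its value at $z=1$. So under $\bar\PP$, test $i$ raises $Y$ by at most $g_i\le w_i/b$ in expectation. Since $Y=0$ at the root, the expected final value of $Y$ is at most $4A/b$. By Markov's inequality, it exceeds $1/4$ with probability at most $16A/b$.
\end{proof}

It follows that a low greedy score certifies a high cost for $\pi^*$.

\begin{lemma}
\label{lem:step}
If $\psi\notin\cS$ and $g_i+v_i\le w_i/b$ for all untested $i$, then $A_b(\psi)\ge b/24$.
\end{lemma}

\begin{proof}
The state $\psi$ is $b$-stable, so let $\sigma$ be as in Lemma~\ref{lem:stable}. By independence under $\bar\PP$ and by submodularity, performing $i$ at any node of $\sigma$ raises $f$ by at most $v_i(Q-f(\psi))$ in expectation. Reaching $\cS$ requires a total increase of $Q-f(\psi)$. Therefore
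\[
1-\frac{20A_b(\psi)}b\ \le\ \bar\E\sum_{i\text{ performed by }\sigma}v_i\ \le\ \frac{\bar\E[\text{price}]}b\ \le\ \frac{4A_b(\psi)}b .\qedhere
\]
\end{proof}

From now on, $b$ ranges over the integer powers of two. For every $\lambda\ge1$,
\begin{equation}
\label{eq:scales}
\sum_b\E\bigl[\min\{C^*,Rb\}\,\mathbf 1\{b<\lambda C^*\}\bigr]\le(3+\log_2(\lambda R))\,\OPT .
\end{equation}
Indeed, for fixed $C^*$ the terms with $Rb\le C^*$ sum to at most $2C^*$. There are at most $1+\log_2(\lambda R)$ other nonzero terms, and each equals $C^*$.

Let $\gamma_t=g_i+v_i$ and $\beta_t=w_i/\gamma_t$ for the test $i$ selected in step $t$ of Algorithm~\ref{alg:greedy}. Since $C^*$ is bounded, Lemma~\ref{lem:step} implies $\gamma_t>0$. The expected cost of the algorithm is $\E\sum_t\beta_t\gamma_t$.

Along every run, the relative decreases of the integer $Q-f$ sum to at most $1+\frac12+\dots+\frac1Q\le1+\ln Q$. The conditional expectation of such a decrease is $v_i$. With Lemma~\ref{lem:potential}, the expected sum of the $\gamma_t$ from any state onward is thus at most $\Gamma\triangleq G+1+\ln Q$.

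Let $\tau_b$ be the first step with $\beta_t\ge b$, or $\infty$ if there is none. Since $\beta_t\le\sum_{b\le\beta_t}b$,
\begin{equation}
\label{eq:layer}
\E\sum_t\beta_t\gamma_t\ \le\ \sum_bb\;\E\sum_{t\ge\tau_b}\gamma_t\ \le\ \Gamma\sum_bb\,\PP(\tau_b<\infty).
\end{equation}
By the greedy choice, the state $\psi$ at the start of step $\tau_b$ satisfies the hypothesis of Lemma~\ref{lem:step}. Put $M_b=\min\{C^*,Rb\}\mathbf 1\{b<48C^*\}$. Then
\[
\E[M_b\mid\psi]\ge A_b(\psi)-b/48\ge b/48 .
\]
The possible values of this state $\psi$ describe disjoint events, so $b\,\PP(\tau_b<\infty)\le48\,\E M_b$. The theorem follows from Eq.~\ref{eq:layer} and from Eq.~\ref{eq:scales} with $\lambda=48$.
\end{proof}

\subsection{Extension to Arbitrary Stopping Rules}

\begin{theorem}
\label{thm:blackbox}
For every stopping rule and every $\alpha$-oracle, the expected cost of Algorithm~\ref{alg:blackbox} is $O(\alpha\,G\log(2\alpha R))\cdot\OPT$.
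\end{theorem}

\begin{proof}
We use the following change of measure (the proof is in Appendix~\ref{app:transfer}).

\begin{lemma}
\label{lem:transfer}
Run a deterministic policy under product laws $(P_i)$ and $(P_i')$ with $P_i\ll P_i'$, and denote the expectations by $\E$ and $\E'$. Let $H=20\,\E'\sum_{i\textnormal{ performed}}D(P_i,P_i')$. Then every function $\varphi$ of the transcript with values in $[0,1]$ satisfies $\E\varphi\le2\E'\varphi+H$ and $\E'\varphi\le2\E\varphi+H$.
\end{lemma}

Let $\mathcal E_b$ be the event that round $b$ starts, and let $p_b$ be its probability. Condition on $\mathcal E_b$. Each test in line 4 has $w_i<bg_i$, so by Lemma~\ref{lem:potential} these tests cost at most $Gb$ in expectation. Since $c_i(h)\le s(h)w_i$, the tests in line 6 cost at most $s(h)b$, which is also at most $Gb$ in expectation. A round that executes line 3 costs at most $b$. So the total expected cost is at most $2G\Sigma$, where $\Sigma=\sum_{b\ge b_0}b\,p_b$ is a finite sum.

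Suppose that the oracle is called at the $b$-stable state $\psi$. By Lemma~\ref{lem:stable}, its continuation has objective value at most $24\alpha A_b(\psi)$. By Markov's inequality, line 6 fails to reach $\cS$ with $\bar\PP$-probability at most $24\alpha A_b(\psi)/b$. Apply Lemma~\ref{lem:transfer} to $(P_{ih})_i$ and $(\bar P_i)_i$, and average over $h\sim q$. Since $\sum_hq(h)D_{ih}\le g_i\le w_i/b$, we get
\[
\PP(\text{fail}\mid\psi)\le2\,\bar\PP(\text{fail})+20\,\bar\E[\text{price}]/b\le\kappa A_b(\psi)/b,\qquad\kappa\triangleq528\alpha .
\]
Consequently,
\[
b\,p_{2b}\le\kappa\,\E[\min\{C^*,Rb\}\mathbf 1_{\mathcal E_b}]
\le\tfrac14b\,p_b+\kappa\,\E[\min\{C^*,Rb\}\mathbf 1\{b<4\kappa C^*\}] .
\]
Summing over $b\ge b_0$ and using Eq.~\ref{eq:scales} gives $\frac12(\Sigma-b_0)\le\frac14\Sigma+\kappa(3+\log_2(4\kappa R))\OPT$. Since $b_0\le\OPT$, we conclude that $\Sigma=O(\alpha\log(2\alpha R))\OPT$.
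\end{proof}

\subsection{Regret of Thompson Sampling}

We now consider the online protocol of \citet{rahbar}. Tests are binary, and the law of $y\in[m]$ and the costs $\mu_{ij}^{(x)}\in(0,1]$ are known. The unknown parameters $\theta^*_{ij}$ have independent Beta priors. The decision regions are given by a fixed submodular goal $f$.

For case $t$, the agent samples $\theta^{(t)}$ from its posterior and runs Algorithm~\ref{alg:greedy} with these parameters. It then observes $y^{(t)}$ and updates the posterior of each played base arm $(i,y^{(t)})$, where $i$ is a performed test. Let $\rho$ be as in Theorem~\ref{thm:greedy}, with $R=\max\mu_{ij}^{(x)}/\mu_{ij'}^{(x')}$ and $G=4m\ln(1+\sqrt R)$. This ratio is valid for every $\theta$.

\begin{theorem}
\label{thm:online}
The expected total cost of $T$ cases is at most
\[
2\rho\,T\,\E[\OPT(\theta^*)]+O\bigl(mn^2\log(2T)\log(2mnT)\bigr).
\]
\end{theorem}

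\begin{proof}
Let $S^{(t)}$ be the set of base arms played in case $t$. The realized cost is a function of $y^{(t)}$ and the transcript, with values in $[0,n]$. Apply Lemma~\ref{lem:transfer} for each value of $y^{(t)}$, with $P'$ given by $\theta^*$ and $P$ by $\theta^{(t)}$. Together with Theorem~\ref{thm:greedy}, this gives
\[
\E[\text{cost of case }t]\le2\rho\,\E[\OPT(\theta^{(t)})]+20n\,\E\sum_{ij\in S^{(t)}}D(\theta^*_{ij},\theta^{(t)}_{ij}),
\]
where we identify a Bernoulli law with its parameter. Given the history, $\theta^{(t)}$ and $\theta^*$ have the same law. So the first term equals $2\rho\,\E[\OPT(\theta^*)]$.

Let $k_{ij}$ be the number of earlier plays of arm $(i,j)$, with empirical mean $\hat\theta_{ij}$, and let $\ell=\ln(2mnT^2)$. Let $\Theta_t$ be the set of $\theta$ with $D(\hat\theta_{ij},\theta_{ij})\le\ell/k_{ij}$ for all arms with $k_{ij}>0$. The distance $D$ is at most the Kullback--Leibler divergence. The Chernoff bound and a union bound over arms and sample sizes therefore give $\PP(\theta^*\notin\Theta_t)\le2mnTe^{-\ell}=1/T$. Since $\Theta_t$ is determined by the history, the same bound holds for $\theta^{(t)}$.

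If both vectors lie in $\Theta_t$, then $D(\theta^*_{ij},\theta^{(t)}_{ij})\le4\ell/\max\{1,k_{ij}\}$, by the triangle inequality for $\sqrt D$ and by $D\le2$. These bounds sum to at most $4\ell(2+\ln T)$ over the plays of one arm. Otherwise, which has probability at most $2/T$, the sum over $S^{(t)}$ is at most $2n$. The second terms thus total at most $20n\,(4mn\ell(2+\ln T)+4n)$.
\end{proof}

\subsection{Lower Bounds}

Dividing a standard gain by the price does not suffice.

\begin{proposition}
\label{prop:fail}
With three decisions and two noiseless tests, the approximation ratios of \textnormal{W-IG} and \textnormal{W-EC}$^2$ can be $\Omega(R^{1/3})$.
\end{proposition}

\begin{proof}
Let $\varepsilon=R^{-2/3}$. Decisions $1,2,3$ have probabilities $\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon$ and outcomes $(0,0),(0,1),(1,0)$. Up to a common scaling, test 2 costs $R$ under decision 3 and all other costs are $1$. Starting with test 1 costs at most $2$.

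Both the entropy reduction and the expected weight of cut edges are $O(\varepsilon\log(1/\varepsilon))$ for test 1 and $\Omega(1)$ for test 2. The prices are $1$ and $\Theta(R^{1/3})$. For large $R$, both rules therefore start with test 2.
\end{proof}

The next result shows that Theorem~\ref{thm:blackbox} has the optimal dependence on the rank, up to logarithmic factors. It holds with unlimited computation (the proof is in Appendix~\ref{app:lower}).

\begin{theorem}
\label{thm:lower}
For every even $k$ there is a model with $k^2+k$ binary tests, $N=d=k+1$ and $R=k^3$ with the following property. Consider a randomized algorithm that is feasible for every stopping rule and accesses it through at most $B\ge1$ membership queries and oracle calls per run. Then for some stopping rule and some $1$-oracle, its expected cost is at least
\[
\frac{k}{16\lceil\log_2 2B\rceil}\cdot\OPT .
\]
\end{theorem}

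On this model, Theorem~\ref{thm:blackbox} gives the ratio $O(k\log^2k)$, while every reduction with polynomially many calls has ratio $\Omega(k/\log k)$.

For explicit instances, we compare with Minimum Monotone Satisfying Assignment (MMSA). This problem asks for the fewest true inputs that satisfy a monotone circuit (the proof is in Appendix~\ref{app:mmsa}).

\begin{proposition}
\label{prop:mmsa}
Suppose that a deterministic polynomial-time policy identifies the decision with ratio $\rho(m)$ whenever tests are noiseless and $R\le2m^3$. Then MMSA on circuits with $M$ inputs and gates in total has a polynomial-time $4\rho(M+1)$-approximation.
\end{proposition}

For every $\varepsilon>0$, MMSA is NP-hard to approximate within $2^{\log^{1-\varepsilon}M}$ \citep{dinur}. Under a planted dense subgraph conjecture, it is hard to approximate within $M^{1/3-\varepsilon}$ \citep{charikar}. Both bounds carry over to our problem. A ratio $m^{1-\varepsilon}$ would also improve on the algorithms of \citet{chlamtac}, whose exponent tends to $1$ as the depth of the circuit grows.

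\section{Applications}
\label{sec:applications}

\subsection{Application to Decision Regions}

\begin{corollary}
\label{cor:regions}
In the Na\"ive Bayes model with $m$ decisions and costs $\mu_{ij}^{(x)}$, Algorithm~\ref{alg:greedy} runs in polynomial time and has the following ratios.
\begin{enumerate}
\item[(a)] If a full realization determines $y$ and the goal is to identify $y$, the ratio is $O(m\log^22R)$.
\item[(b)] If a list $\mathcal H\subseteq\{0,1\}^n$ is partitioned into regions and the goal is to leave at most one region consistent with the tests, the ratio is $O((m\log2R+\log|\mathcal H|)\log2R)$.
\item[(c)] If the goal is to determine which of $m$ affine scores $u_j(x)$ is largest, and the coefficients are integers in $[-W,W]$, the ratio is $O(m\log(2mnWR)\log2R)$.
\end{enumerate}
\end{corollary}

Part (a) is the formulation of \citet{rahbar}, and part (b) is the stopping rule of their experiments. Part (c) covers the maximum a posteriori rule with rounded log-probabilities.

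\begin{proof}
We give a submodular goal in each case and apply Theorem~\ref{thm:greedy} with $N=m$. In (a), count the decisions under which some observed outcome is impossible, and truncate at $Q=m-1$. In (b), count the pairs of hypotheses from different regions in which at least one member is contradicted, so that $Q\le|\mathcal H|^2$. Both are truncated coverage functions.

For (c) we use the constructions of \citet{guillory} and \citet{deshpande}. Break ties by replacing $u_j$ with $mu_j+j$. Let $l_{jk}(\psi)$ be the minimum of $u_j-u_k$ over all completions of $\psi$. It is a constant plus one nonnegative term for each observed outcome. Hence
\[
\delta_j(\psi)=\sum_{k\ne j}(1-l_{jk}(\psi))_+
\]
is nonnegative and nonincreasing, and its marginal decreases shrink as $\psi$ grows. It vanishes exactly when $\psi$ determines decision $j$. These three properties are preserved by products, as the identity $ab-a'b'=a(b-b')+b'(a-a')$ shows. So $f(\psi)=\prod_j\delta_j(\emptyset)-\prod_j\delta_j(\psi)$ is a submodular goal with $\ln Q=O(m\log(2mnW))$.
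\end{proof}

The rank bound also removes the Na\"ive Bayes assumption. Let the hidden state be a hypothesis in $\mathcal H$, with an arbitrary prior, and let each cost depend on the test and the decision region. Then $N=|\mathcal H|$ but $d\le m$, and the ratio is $O(m\log^2(2R)\log(2|\mathcal H|R))$.

\subsection{Application to Bayesian Regret Minimization}

Consider $K$ actions, a prior on $N$ environments, and losses $\ell_a(h)\in[0,1]$ that form a matrix of rank $r\ge1$. Playing action $a$ in environment $h$ returns a fresh sample from a known law on a finite set. This law need not be related to the loss. The regret of a play is $\Delta_a(h)=\ell_a(h)-\min_{a'}\ell_{a'}(h)$. Let $\mathrm{BR}^*$ be the least Bayesian regret of any policy over $T\ge2$ rounds.

\begin{corollary}
\label{cor:bayes}
A policy that runs in time polynomial in $T$ and the size of the model has Bayesian regret
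\[
O\bigl(r\log^2T\,\log(NT)\bigr)\cdot\bigl(\mathrm{BR}^*+1/T\bigr).
\]
\end{corollary}

\begin{proof}
Create $T$ tests for each action $a$, each with cost $\Delta_a(h)+T^{-2}$. Let $f$ be the number of performed tests, truncated at $Q=T$. The cost of $T$ tests is their regret plus $1/T$. Moreover, $d\le r+2$ and $R\le T^2+1$. Now apply Theorem~\ref{thm:greedy}.
\end{proof}

The resulting policy plays the action that maximizes $(g_a+1/T')/w_a$, where $T'$ is the number of remaining rounds.

\section{Conclusion}

Weighting information by sensitivity gives an efficient oracle for decision making with hidden costs, and with it an efficient online algorithm. Up to logarithmic factors, the loss caused by hidden costs is at most the rank of the cost matrix, and black-box methods cannot do better. Two gaps remain in our results. The ratios depend polylogarithmically on $R$, and we do not know whether this is necessary. Also, our nearly linear lower bound concerns oracle access, while the hardness we prove for explicit instances is weaker. We have not evaluated the algorithms experimentally.

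\appendix

\section{Nomenclature}

\begin{center}
\begin{tabular}{c|l}
\textbf{Notation}&\textbf{Description}\\\hline
$n,\ N,\ m$&Numbers of tests, hidden states and decisions\\
$P_{ih},\ c_i(h)$&Outcome law and mean cost of test $i$ in state $h$\\
$d,\ R$&Rank of the costs and largest cost ratio of one test\\
$\psi,\ \cS,\ f,\ Q$&Partial realization, stopping rule, goal and goal value\\
$q,\ w_i,\ \bar P_i,\ s(h)$&Posterior, price, predictive law and sensitivity\\
$g_i,\ v_i,\ G$&Information gain, coverage gain and bound on total information\\
$C^*,\ A_b(\psi)$&Cost of $\pi^*$ and its truncated conditional mean
\end{tabular}
\end{center}

\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:potential}}
\label{app:potential}

\begin{proof}
Test $i$ changes the posterior to $q'(h)=q(h)L_h$, with $L_h$ as in Eq.~\ref{eq:basic}. For each term in Eq.~\ref{eq:G} we give a bounded potential that moves in one direction, in expectation, by at least a fixed multiple of $g_i$. The bound then follows by telescoping.

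\emph{The bound in terms of $N$.} Let $\Phi(q)=\sum_h\ln(1+\sqrt{Rq(h)})$, which lies in $[0,N\ln(1+\sqrt R)]$. Put $z=\sqrt{Rq(h)}$. By concavity of the logarithm and Eq.~\ref{eq:basic},
\[
\ln(1+z)-\E\ln(1+z\sqrt{L_h})\ \ge\ \frac z{1+z}\cdot\frac{D_{ih}}2\ \ge\ \frac{\min\{1,z^2\}}4D_{ih}.
\]
Since $q(h)s(h)\le\min\{1,Rq(h)\}$, we get $\Phi(q)-\E\Phi(q')\ge g_i/4$.

\emph{The bound in terms of $d$.} Rescaling a vector $c_a$ does not change $s$, so assume $1\le c_a(h)\le R$ for all $a$ and $h$. Let $\eta=1-1/\Lambda\in[\frac12,1)$, and define the smoothed prices
\[
U_a(q)\triangleq\sum_hq(h)^\eta c_a(h).
\]
By H\"older's inequality and $w_a\ge1$,
\[
1\le w_a\le U_a(q)\le w_a^\eta\Bigl(\sum_hc_a(h)\Bigr)^{1-\eta}\le w_a(NR)^{1/\Lambda}\le e\,w_a\le eR .
\]
Identify the span of the $c_a$ with $\mathbb R^d$, and define
\[
F(q)\triangleq\max_I\Bigl[\ln\bigl|\det(c_a)_{a\in I}\bigr|-\sum_{a\in I}\ln U_a(q)\Bigr],
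\]
where $I\subseteq\{0,\dots,n\}$ ranges over the bases of this span. All values of $F$ lie in an interval of length $d\ln(eR)$.

Let $I$ attain the maximum at $q$, and write $U_a=U_a(q)$. Then $I$ has the largest absolute determinant among all bases formed from the vectors $c_a/U_a$. By Cramer's rule, every $c_k/U_k$ is a combination of $(c_a/U_a)_{a\in I}$ with coefficients in $[-1,1]$. Since costs are nonnegative,
\begin{equation}
\label{eq:spanner}
s(h)\le e\max_k\frac{c_k(h)}{U_k}\le e\sum_{a\in I}\frac{c_a(h)}{U_a}.
\end{equation}

The weighted arithmetic--geometric mean inequality gives $L^\eta\le(2\eta-1)L+2(1-\eta)\sqrt L$. So $\E L_h^\eta\le1-D_{ih}/\Lambda$ by Eq.~\ref{eq:basic}. Using $q(h)^\eta\ge q(h)$, we obtain
\[
U_a-\E U_a(q')\ge\frac1\Lambda\sum_hq(h)c_a(h)D_{ih}.
\]
Now bound $F(q')$ from below with the same basis $I$. The inequality $-\ln t\ge1-t$ and Eq.~\ref{eq:spanner} give
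\[
\E F(q')-F(q)\ \ge\ \sum_{a\in I}\frac{U_a-\E U_a(q')}{U_a}\ \ge\ \frac1\Lambda\sum_hq(h)D_{ih}\sum_{a\in I}\frac{c_a(h)}{U_a}\ \ge\ \frac{g_i}{e\Lambda}.
\]

Finally, Eq.~\ref{eq:spanner} gives $\sum_hq(h)s(h)\le ed$. This is at most $G$, because $d\le N$ and $e<4\ln2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\label{app:transfer}

\begin{proof}
Let $\PP$ and $\PP'$ be the laws of the transcript, and let $Z_\omega=\PP(\omega)/\PP'(\omega)$ at each node $\omega$ with $\PP'(\omega)>0$. Cut each branch of the policy tree at its first node with $Z_\omega>4$. Every internal node of the cut tree has $\sqrt{Z_\omega}\le2$. The last identity of Eq.~\ref{eq:basic} holds for any pair $P_i\ll P_i'$, and it gives
\[
\sum_{\omega\text{ leaf of the cut tree}}\PP'(\omega)\bigl(1-\sqrt{Z_\omega}\bigr)^2\le2\,\E'\sum_{i\text{ performed}}D(P_i,P_i')=\frac H{10}.
\]
An original leaf contributes exactly its term in this sum to $D(\PP,\PP')$. The original leaves below a cut node $\omega$ contribute at most $\PP(\omega)+\PP'(\omega)=\PP'(\omega)(1+Z_\omega)$. This is at most five times the term of $\omega$, since $1+z^2\le5(z-1)^2$ for $z\ge2$. Hence $D(\PP,\PP')\le H/2$. Both claims follow by applying $u\le2v+2(\sqrt u-\sqrt v)^2$ to the two probabilities of each leaf.
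\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
The states are $0,1,\dots,k$. State $0$ has probability $1/2$, and each other state has probability $1/(2k)$. For each $j\in[k]$ there is a \emph{screening test}, which costs $1$ and reveals whether $h=j$. There is also a \emph{group} of $k$ tests with constant outcome. Each test in group $j$ costs $k^2$ if $h=j$, and $1/k$ otherwise.

Let $t=\lceil\log_22B\rceil$. We may assume $t\le k/2$, since the claim is trivial otherwise. The rule $\cS_0$ allows stopping once tests from $k/2$ different groups have been performed. For $J\subseteq[k]$ with $|J|=t$, the rule $\cS_J$ also allows stopping once all tests of all groups in $J$ have been performed.

Under $\cS_J$ we have $\OPT\le2t$. Indeed, perform the screening tests for $J$. If all are negative, perform the groups in $J$ at cost $t$. Otherwise $h$ is known, and one test from each of $k/2$ other groups costs $1/2$ in total.

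Consider an oracle call, and give price zero to the tests already performed. Both rules ignore outcomes, so an optimal answer is a cheapest completing set or immediate abandonment. Let $V$ consist of the $k/2$ groups whose cheapest tests have the lowest prices, with ties broken by index. Let $w$ be the largest of these $k/2$ prices. Completing $\cS_0$ has price at most $kw/2$, while a whole group outside $V$ has price at least $kw$. So unless $J\subseteq V$, an optimal answer for $\cS_0$ is also optimal for $\cS_J$. We fix an oracle for $\cS_0$, and let the oracle for $\cS_J$ copy its answer in that case. Similarly, the answers to a membership query can differ only if the query touches fewer than $k/2$ groups and these include $J$. For uniformly random $J$, a fixed query therefore distinguishes the two rules with probability at most $2^{-t}$.

Fix the random bits of the algorithm, and consider its run with rule $\cS_0$ and $h=0$. This run touches at least $k/2$ groups. With probability at least $1-B2^{-t}\ge1/2$ over $J$, the run with rule $\cS_J$ and $h=0$ is identical. Suppose that it is. If the run screens for each group before touching it, then state $0$ contributes at least $k/4$ to the expected cost. Otherwise it touches some group $j$ before screening for $j$. The run with $h=j$ is the same up to that test, so state $j$ contributes at least $k^2/(2k)=k/2$.

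The expected cost, averaged over $J$ and the random bits, is thus at least $k/8$. Some $J$ attains this value, and its ratio is at least $k/(16t)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mmsa}}
\label{app:mmsa}

\begin{proof}
Take a monotone circuit without constants, with $M$ nodes, output node $o$ and optimum $a^*\ge1$. Create a decision $0$ of probability $1/2$, and a decision of probability $1/(2M)$ for each node. Every test asks whether $y=u$ for some node $u$, and it has a set of \emph{blockers}. It costs $2M^2$ if $y$ is a blocker, and its base cost otherwise. The tests are as follows.
\begin{itemize}
\item Each input has a test of base cost $1$ with no blockers.
\item Each AND gate has a test of base cost $1/M$, blocked by all its children.
\item Each OR gate has one test of base cost $1/M$ for each child, blocked by that child.
\item Each node other than $o$ has a further test of base cost $1/M$, blocked by $o$.
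\end{itemize}
Thus $m=M+1$ and $R\le2M^3$.

Given an optimal assignment, ask about its true inputs, then about its true gates in topological order, and then about all other nodes. Stop at the first positive answer. Each question can use a test whose blockers have already been excluded. Hence $\OPT\le a^*+1\le2a^*$.

Conversely, take a feasible policy of expected cost $C$, and simulate it with all answers negative. It must ask about every node. Suppose that it uses a test before asking about one of its blockers $u$. It then does the same when $y=u$, so $C\ge M$, and we return the all-true assignment.

Otherwise, set to true the inputs whose tests of base cost $1$ were used. There are at most $2C$ of them, since $y=0$ has probability $1/2$. No test of the fourth kind is used before the first question about $o$. By induction, every node asked about up to and including that question is true, so the circuit is satisfied.

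In both cases the assignment has weight at most $2C\le4\rho(M+1)\,a^*$.
\end{proof}

\end{document}
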